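# A Regularized Frank-Wolfe Algorithm for Minimum-Area Enclosing Ellipsoidal Cylinders: Unconditional Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Frank-Wolfe type method for enclosing $m$ points spanning $\mathbf R^n$ in an ellipsoidal cylinder of least $k$-dimensional cross-sectional area, and for the dual $D_k$-optimal design problem. On every instance it finds an $\epsilon$-primal feasible design in $O(n\ln n+n/\epsilon)$ iterations of $O(mn)$ operations each. The bound of Ahipaşaoğlu and Todd for this problem assumes that the iterates stay well conditioned, and we show that their algorithm can otherwise stall at a nonoptimal value. For $1/k\le\epsilon\le1/\ln n$, our bound has optimal order among methods that start from $n$ points and add at most one per iteration. A variant attains the stronger two-sided optimality conditions on every instance, with a bound involving the logarithm of a condition number. Under a uniqueness and a range condition, which allow singular optimal designs, the method converges linearly.

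## 1 Introduction

This paper concerns the complexity of enclosing $m$ points of $\mathbf R^n$ in an ellipsoidal cylinder whose section by a fixed $k$-dimensional subspace is as small as possible. This is the minimum-area enclosing ellipsoidal cylinder (MAEC) problem. Its dual asks for the best design for estimating $k$ of the $n$ parameters of a linear regression; see Fedorov [6] and Atwood [4].

When $k=n$ the cylinder is an ellipsoid, and Frank-Wolfe methods are well understood. Building on Khachiyan [10], Kumar and Yıldırım [11] and Todd and Yıldırım [15] obtained bounds of $O(n\ln n+n/\epsilon)$ iterations. With away steps the convergence is linear, both locally [1] and globally [18].

When $k<n$, the dual objective can remain finite as the information matrix loses rank. It is then not a barrier, and the theory of [18, 19] does not apply. Ahipaşaoğlu and Todd [2] proved a bound of $O(m+k(\epsilon^{-1}+\ln k+\ln\ln m))$ iterations. They assume that a certain submatrix stays nonsingular and that the variances stay below some $C$ throughout the run. The hidden constant depends on $C$, which is at least $n$ and is not known in advance. Richtárik's bound [14] for $k=1$ has a similar hypothesis.

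Regularization is a standard response to singularity. Atwood [5] obtained convergent sequences in the singular case, and considered approximating the criterion by one that is infinite at singular matrices. Recently Harman [8] proved geometric convergence in expectation for an exchange method with a positive definite prior information matrix, and treated the singular case by reduction to that setting. We know of no data-independent bound of order $1/\epsilon$ for a rank-one update method when $k<n$. Interior-point methods [16] depend only logarithmically on $1/\epsilon$, but have much more expensive iterations. For $k=1$ the problem is a linear program, and faster special methods exist [13].

We show that the $O(n\ln n+n/\epsilon)$ bound for ellipsoids holds for cylinders, for every $k$ and with no hypothesis on the iterates. We use a compound $D$- and $D_k$-criterion, of a kind familiar in statistics [3], and repeatedly halve the weight of its $D$-part. The main observation is that a point of very large variance permits only a short step, but contributes correspondingly more to the slope of this criterion. The guaranteed gain therefore does not deteriorate with the variance.

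This bound is for $\epsilon$-primal feasibility, which certifies the accuracy of both the cylinder and the design. The stopping test of [2] also imposes a lower inequality on the support. We attain that too on every instance, in $O(n^3\epsilon^{-1}\ln^2(2m\kappa/\epsilon))$ iterations, where $\kappa$ is a condition number of the data.

Section 2 states the problems and shows that the algorithm of [2] can fail. Section 3 presents our method. Section 4 proves the global bound, and linear convergence under an assumption weaker than that of [2]. Section 5 treats the two-sided conditions, Section 6 gives a lower bound, and Section 7 concludes.

## 2 Problem formulation

### 2.1 The primal and dual problems

Let the nonzero columns $x_i=(z_i;y_i)$ of $X=\begin{bmatrix}Z\\Y\end{bmatrix}\in\mathbf R^{n\times m}$ span $\mathbf R^n$, where $y_i\in\mathbf R^k$, $z_i\in\mathbf R^r$ and $r:=n-k$. The MAEC problem is

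$$(P')\qquad \min_{H'\succ0,\,E}\ -\ln\det H'\quad\text{subject to}\quad (y_i+Ez_i)^TH'(y_i+Ez_i)\le k,\quad i=1,\dots,m.$$

For $w\ge0$ write $W:=\mathrm{Diag}(w)$. The normal equations

$$\sum_i w_i(y_i+Ez_i)z_i^T=0\tag{2.1}$$

always have a solution $E$. Put $v_i:=y_i+Ez_i$ and $K(w):=\sum_iw_iv_iv_i^T$. For any other matrix $\tilde E$,

$$\sum_iw_i(y_i+\tilde Ez_i)(y_i+\tilde Ez_i)^T=K(w)+(\tilde E-E)ZWZ^T(\tilde E-E)^T.\tag{2.2}$$

Thus $K(w)$ is the minimum of the left-hand side in the semidefinite order, and $g(w):=\ln\det K(w)$ is concave and nondecreasing. With $e$ the vector of ones, the dual problem is

$$(D)\qquad g^*:=\max\{g(u):u\ge0,\ e^Tu=1\}.$$

Both problems have optimal solutions, and their values agree [2, Theorem 2.1].

When $K(w)\succ0$, let $\omega_i:=v_i^TK(w)^{-1}v_i$. The next definition is from [2].

**Definition 2.1** Let $u$ be feasible in $(D)$, let $E$ satisfy (2.1) for $u$, and let $K=K(u)\succ0$. The triple $(u,K,E)$ is *$\epsilon$-primal feasible* if $\omega_i\le(1+\epsilon)k$ for all $i$. It is *$\epsilon$-approximately optimal* if also $\omega_i\ge(1-\epsilon)k$ whenever $u_i>0$.

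For an $\epsilon$-primal feasible triple, $(K^{-1}/(1+\epsilon),E)$ is feasible in $(P')$. Hence this cylinder and $u$ both have objective values within $k\ln(1+\epsilon)$ of $g^*$.

Call $w$ *regular* if $XWX^T\succ0$. For such $w$ define

$$\xi_i:=x_i^T(XWX^T)^{-1}x_i,\qquad \zeta_i:=z_i^T(ZWZ^T)^{-1}z_i.$$

Block elimination gives $\det XWX^T=\det K(w)\det ZWZ^T$ and

$$\xi=\omega+\zeta,\qquad\nabla g=\omega,\qquad w^T\omega=k,\qquad w^T\zeta=r,\qquad w_i\zeta_i\le1.\tag{2.3}$$

The vectors $\xi,\omega,\zeta$ are homogeneous of degree $-1$ in $w$. Empty determinants equal one. We work in exact arithmetic and count a square root as one operation.

### 2.2 Failure of unguarded away steps

The method of [2, Algorithm 1] starts at $e/m$. It compares $\max_i\omega_i-k$ with $k-\min\{\omega_i:u_i>0\}$, and accordingly moves towards or away from the corresponding vertex, with exact line search on $g$. Its analysis assumes $ZUZ^T\succ0$ and $\xi\le Ce$ at all iterates. The second assumption cannot be removed.

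**Example 2.1** Take $k=1$ and

$$X=\begin{bmatrix}1&-1&0&0&0&0\\3&3&5&-5&6&-6\end{bmatrix}.$$

The optimal value of $K$ is $36$. For $u>0$ we have $v_1=6u_2/(u_1+u_2)$ and $v_2=6-v_1$.

We claim that every iterate satisfies $u>0$, $u_3=\dots=u_6$ and $K\ge70/3$. This holds initially. Suppose it holds now. Taking $\tilde E=0$ in (2.2) gives $K\le61/2$. The largest $\omega_i$ is $36/K$, and the smallest is at most $9/K$ and occurs at some $j\in\{1,2\}$. Since $2K>45$, the method moves away from $e_j$. As $u_j\to0$ along this segment, $v_j\to6$, so that eventually $\omega_j>1$. The line search therefore stops before $u_j$ reaches zero, and the claim persists.

Thus $ZUZ^T\succ0$ at every iterate, yet $K$ never exceeds $61/2$, and the method never stops if $\epsilon<11/61$. No weight or residual ever vanishes, so the modified method [2, Algorithm 2] produces the same iterates.

## 3 The algorithm

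### 3.1 The regularized objective

For $0<\delta\le1$, a cost vector $c>0$ and regular $w$, let

$$F(w):=g(w)+\delta\ln\det ZWZ^T-c^Tw=(1-\delta)g(w)+\delta\ln\det XWX^T-c^Tw.$$

This function is concave. Its gradient is $\gamma-c$, where $\gamma:=\omega+\delta\zeta\ge\delta\xi>0$. A *step at $j$* replaces $w$ by

$$w_+:=w+\lambda e_j,\qquad\lambda:=\max\{-w_j,\lambda^*\},\qquad\lambda^*:=\frac{\sqrt{\gamma_j/c_j}-1}{\xi_j}.\tag{3.1}$$

It is a *drop step* if it reduces a positive $w_j$ to zero. In terms of $u=w/e^Tw$, (3.1) is the Frank-Wolfe or away step $u_+=(1-\tau)u+\tau e_j$ with $\tau=\lambda/(e^Tw+\lambda)$. Maintaining $(XWX^T)^{-1}$, $(ZWZ^T)^{-1}$, $\xi$ and $\zeta$ by the Sherman-Morrison formula costs $O(mn)$ operations per step.

**Lemma 3.1** *If $w$ is regular, so is $w_+$, and $F(w_+)\ge F(w)$. If $\lambda=\lambda^*$, then*

$$F(w_+)-F(w)\ge(\sqrt{\gamma_j}-\sqrt{c_j})^2/\xi_j.$$

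**Proof:** We omit the subscript $j$. The number $1+\lambda\xi$ lies between $1$ and $\sqrt{\gamma/c}$, so it is positive and $w_+$ is regular. Using $\ln t\ge1-1/t$ twice,

$$\begin{aligned}F(w_+)-F(w)&=\ln\frac{1+\lambda\xi}{1+\lambda\zeta}+\delta\ln(1+\lambda\zeta)-c\lambda\\&\ge\frac{\lambda\omega}{1+\lambda\xi}+\frac{\delta\lambda\zeta}{1+\lambda\zeta}-c\lambda\ \ge\ \lambda\left(\frac{\gamma}{1+\lambda\xi}-c\right).\end{aligned}$$

The last inequality holds for either sign of $\lambda$, since the difference of its two sides is $\delta\lambda^2\zeta\omega/((1+\lambda\zeta)(1+\lambda\xi))$. The final expression is nonnegative for $\lambda$ between $0$ and $\lambda^*$, and has the stated value at $\lambda^*$. □

### 3.2 Stages

Given $\eta>0$, assign to index $j$ the tolerance $t_j:=\delta\zeta_j/2+\eta$. Call $j$ *eligible* if

$$\gamma_j-c_j>t_j,\qquad\text{or}\qquad w_j>0\ \text{ and }\ c_j-\gamma_j>t_j.$$

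The procedure $\mathrm{Stage}(\delta,c,\eta)$ takes steps at eligible indices, chosen by any rule, until none remains. At that point

$$\omega_j+\tfrac12\delta\zeta_j\le c_j+\eta\ \text{ for all }j,\qquad\omega_j+\tfrac32\delta\zeta_j\ge c_j-\eta\ \text{ if }w_j>0.\tag{3.2}$$

The following estimate replaces the assumption $\xi\le Ce$.

**Lemma 3.2** *If $j$ is eligible and $\delta c_j\le2\eta$, then a step at $j$ that is not a drop step increases $F$ by at least*

$$\frac{\delta t_j}{12(c_j+t_j)}\ge\frac{\delta\eta}{12(c_j+\eta)}.$$

**Proof:** Let $d:=|\gamma_j-c_j|>t_j$. Then $(\sqrt{\gamma_j}+\sqrt{c_j})^2\le4(c_j+d)$ and

$$\xi_j\le\gamma_j+\zeta_j\le d+c_j+\zeta_j\le d+2t_j/\delta\le3d/\delta.$$

By Lemma 3.1 the increase is at least $\delta d/(12(c_j+d))$, which is increasing in $d$. □

> **Algorithm 1**
>
> **Input:** $X$, $k$ and $\epsilon\in(0,1)$.
>
> **Step 0.** Choose $n$ columns of $X$ in turn, each farthest from the span of those already chosen. Give each of them weight $1/n$, and the others weight zero. Set $\delta:=1$.
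>
> **Step 1.** Set $\nu:=k+\delta r$ and run $\mathrm{Stage}(\delta,\nu e,\delta n/2)$.
>
> **Step 2.** If $\delta\le\epsilon k/(5n)$, STOP and return $u:=w/e^Tw$ with its $K$ and $E$. Otherwise halve $\delta$ and go to Step 1.

Step 0 is a pivoted Gram-Schmidt process in the spirit of [11], and costs $O(mn^2)$ operations. An *iteration* means one step (3.1). Since $\delta n\le\nu\le n$, Lemma 3.2 applies, and every step other than a drop step gains at least

$$\delta^2n/(36\nu).\tag{3.3}$$

## 4 Convergence analysis of the algorithm

### 4.1 Global convergence

**Lemma 4.1** *At the end of a stage of Algorithm 1, $s:=e^Tw$ satisfies $\nu|s-1|\le2\delta n$, and $u=w/s$ satisfies*

$$\omega_j(u)\le k+\tfrac92\delta n\ \text{ for all }j,\qquad\omega_j(u)+\tfrac32\delta\zeta_j(u)\ge k-\tfrac72\delta n\ \text{ if }u_j>0.$$

**Proof:** By (2.3), $\sum_jw_j(\gamma_j-\nu)=\nu(1-s)$. As no index is eligible,

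$$\nu|1-s|\le\sum_jw_jt_j\le\delta n(1+s)/2\le\nu(1+s)/2.$$

Hence $s\le3$ and $\nu|1-s|\le2\delta n$. Now multiply (3.2) by $s$ and use $k\le\nu\le k+\delta n$. □

**Lemma 4.2** *At the start of the first stage, $\sup F-F(w)\le n\ln n$. At the start of each later stage, $\sup F-F(w)\le6\delta n$.*

**Proof:** If $e^Tu=1$ and $s>0$, then

$$F(su)=F(u)-\nu(s-1-\ln s)\le F(u).\tag{4.1}$$

So it suffices to compare $w$ with regular points $u$ of the unit simplex.

Let $d_1,\dots,d_n$ be the distances found in Step 0, and $q_1,\dots,q_n$ the corresponding orthonormal Gram-Schmidt vectors. Then $|q_l^Tx_i|\le d_l$ for all $i$ and $l$. Hadamard's inequality gives $\det XUX^T\le\prod_ld_l^2$, while the starting point has determinant $n^{-n}\prod_ld_l^2$. This proves the first claim.

For a later stage, the preceding one had parameter $2\delta$. Its condition (3.2) reads

$$\gamma_j=\omega_j+\delta\zeta_j\le k+2\delta r+\delta n\le\nu+2\delta n,$$

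and Lemma 4.1 gives $\nu|s-1|\le4\delta n$. By concavity,

$$F(u)-F(w)\le(\gamma-\nu e)^T(u-w)\le2\delta n+\nu(s-1)\le6\delta n.\qquad\square$$

**Theorem 4.1** *For every $X$, $k$ and $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-primal feasible triple in $O(n\ln n+n/\epsilon)$ iterations and*

$$O\big(mn^2(\ln n+\epsilon^{-1})\big)$$

*operations. The constants are absolute, all iterates are regular, and $u$ has $O(n\ln n+n/\epsilon)$ positive components.*

**Proof:** By (3.3) and Lemma 4.2, the number of non-drop steps is at most $36n\ln n$ in the first stage and at most $216(k/\delta+r)$ in each later one. The last value of $\delta$ exceeds $\epsilon k/(10n)$. So the total is at most

$$36n\ln n+216\left(\frac{20n}{\epsilon}+r\log_2\frac{10n}{\epsilon k}\right)=O(n\ln n+n/\epsilon).$$

The support starts with $n$ points and, by regularity, never has fewer. Hence there are no more drop steps than other steps. Lemma 4.1 gives $\epsilon$-primal feasibility. □

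Suppose, in analogy with [2], that $\xi(u)\le Ce$ at the end of each stage. Then $C\ge n$. By Lemma 4.1, running the algorithm with $\epsilon n/C$ in place of $\epsilon$ gives an $\epsilon$-approximately optimal triple in $O(n\ln n+C/\epsilon)$ iterations. Section 5 dispenses with this hypothesis.

### 4.2 Local convergence

We now show that each stage takes a bounded number of steps under the following condition.

**Assumption 4.1** *(a) The matrix $ZU^*Z^T$ is the same for all optimal solutions $u^*$ of $(D)$. (b) Some optimal cylinder has $z_j\in\mathrm{range}(ZU^*Z^T)$ for every $x_j$ on its boundary.*

Part (b) holds if $ZU^*Z^T$ is nonsingular, and also under strict complementarity. Example 2.1 satisfies both parts with $ZU^*Z^T=0$.

The local theorem of [2] assumes linear independence of the active constraint gradients and the strong second-order condition for $(P')$. The first makes $u^*$ unique. The second makes $ZU^*Z^T$ nonsingular: if $p\ne0$ were a null vector, the direction $\Delta E=e_1p^T$ would leave the objective and every constraint with a positive multiplier unchanged. So Assumption 4.1 is strictly weaker.

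In this subsection $\delta$ is sufficiently small, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the data.

Invertible linear changes of $z$, and substitutions $y\mapsto H^{1/2}(y+Ez)$ with $H\succ0$, preserve $\omega$ and $\zeta$ and shift $F$ by a constant. We may therefore assume that the cylinder in (b) is $\|y\|^2\le k$, so that $g^*=0$. We may also assume that $z_j=(b_j;a_j)$, where $b_j\in\mathbf R^q$ and the range of $ZU^*Z^T$ is $\{b=0\}$. Put

$$\mathcal A:=\{j:\|y_j\|^2=k\},\qquad\mathcal N:=\{j:\|y_j\|^2<k\},\qquad\mathcal L:=\{j:b_j\ne0\}.$$

By (b), $\mathcal L\subseteq\mathcal N$. Fix $\sigma>0$ with $\|y_j\|^2\le k-\sigma$ on $\mathcal N$.

On the simplex we have $g(u)\le\mathrm{Tr}\,K(u)-k\le\mathrm{Tr}\,YUY^T-k\le0$. Examining the cases of equality shows that the optimal solutions of $(D)$ are exactly the solutions of

$$u\ge0,\qquad u_{\mathcal N}=0,\qquad\sum_{j\in\mathcal A}u_jy_jy_j^T=I,\qquad\sum_{j\in\mathcal A}u_jy_ja_j^T=0.\tag{4.2}$$

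(Taking traces shows that these force $e^Tu=1$.) Let $\bar x_j:=(a_j;y_j)$. By (a), the matrix $M^*:=\sum_ju_j^*\bar x_j\bar x_j^T\succ0$ does not depend on the optimal $u^*$.

Let $B:=[b_1,\dots,b_m]$, and let $M$ be the Schur complement of $BWB^T$ in $XWX^T$. Then

$$M=\sum_{j\in\mathcal A}w_j\bar x_j\bar x_j^T+P,\qquad0\preceq P\preceq\sum_{j\in\mathcal N}w_j\bar x_j\bar x_j^T,\tag{4.3}$$

where $P$ depends only on $w_{\mathcal N}$. Also $K=M_{yy}-M_{ya}M_{aa}^{-1}M_{ay}$. Define

$$\Phi(M):=\mathrm{Tr}\,M_{yy}-k-\ln\det K=\mathrm{Tr}(M_{ya}M_{aa}^{-1}M_{ay})+(\mathrm{Tr}\,K-k-\ln\det K).$$

This function is smooth, convex and nonnegative for $M\succ0$. It vanishes at $M^*$, and hence so does its gradient. For $j\notin\mathcal L$,

$$\zeta_j=a_j^TM_{aa}^{-1}a_j,\qquad\bar x_j^T\nabla\Phi(M)\bar x_j=\|y_j\|^2-\omega_j.\tag{4.4}$$

Finally,

$$F(w)+k=-\Phi(M)-S+\delta\big(\ln\det M_{aa}+\ln\det BWB^T-r\,e^Tw\big),\tag{4.5}$$

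where $S:=k\,e^Tw-\mathrm{Tr}\,M_{yy}$. By (4.3), $S$ depends only on $w_{\mathcal N}$, and $S\ge\sigma e^Tw_{\mathcal N}$.

As in Luo and Tseng [12], we use Hoffman's bound [9]. It says that if $\{u\ge0:Au=b\}$ is nonempty, then the distance to this set from any $w\ge0$ is at most a constant times $\|Aw-b\|$.

**Lemma 4.3** *Under Assumption 4.1, every iterate of the stage with parameter $\delta$ has $e^Tw_{\mathcal N}=O(\delta)$ and $\Phi=O(\delta)$. Moreover, for some optimal $u^*$,*

$$\|w-u^*\|+\|M-M^*\|=O(\sqrt\Phi+\delta).$$

**Proof:** By Lemmas 3.1 and 4.2, $F(w)\ge\sup F-6\delta n$. Then (4.1) shows that $e^Tw$ is bounded, and hence so is $M$.

For any optimal $u^*$, the point $\tilde w:=u^*+\delta e$ has $g(\tilde w)\ge0$, $M(\tilde w)\succeq M^*$ and $B\tilde WB^T=\delta BB^T$. Therefore

$$F(w)+k\ge q\delta\ln\delta-O(\delta).$$

Put $\rho:=e^Tw_{\mathcal N}/\delta$. Since $\ln\det BWB^T\le q\ln(\delta\rho)+O(1)$, equation (4.5) gives

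$$\Phi/\delta+\sigma\rho-q\ln\rho\le O(1),$$

where the logarithmic terms are absent if $q=0$. This proves the first two claims.

As $M$ is bounded, the second expression for $\Phi$ shows that $\|M_{ya}\|$ and $\|K-I\|$ are $O(\sqrt\Phi)$, and that $\|M_{yy}-K\|\le\Phi$. By (4.3), $w$ therefore satisfies (4.2) with residual $O(\sqrt\Phi+\delta)$. Hoffman's bound supplies $u^*$, and (4.3) gives the estimate for $M$. □

In particular, $M\to M^*$ as $\delta\to0$, and $\zeta_j=O(1)$ for $j\notin\mathcal L$.

**Lemma 4.4** *Under Assumption 4.1, $\|M-M^*\|=O(\delta)$ at the end of the stage with parameter $\delta$.*

**Proof:** For $j\in\mathcal A$, (3.2) gives $\omega_j-k\le O(\delta)$, and $|\omega_j-k|=O(\delta)$ if $w_j>0$. Take $u^*$ from Lemma 4.3. Whether or not $w_j=0$, it follows that

$$(\omega_j-k)(u_j^*-w_j)\le O(\delta)|u_j^*-w_j|.$$

Let $\bullet$ denote the trace inner product. Convexity, (4.3) and (4.4) give

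$$\Phi(M)\le\nabla\Phi(M)\bullet(M-M^*)=\sum_{j\in\mathcal A}(\omega_j-k)(u_j^*-w_j)+\nabla\Phi(M)\bullet P.$$

Here $\|P\|=O(\delta)$ and $\|\nabla\Phi(M)\|=O(\|M-M^*\|)$. So $\Phi\le O(\delta)(\sqrt\Phi+\delta)$, whence $\Phi=O(\delta^2)$. Now apply Lemma 4.3. □

**Theorem 4.2** *Under Assumption 4.1, there are constants $Q_1,Q_2$, depending on the data, such that Algorithm 1 takes at most $Q_1+Q_2\ln(1/\epsilon)$ iterations.*

**Proof:** It suffices to show that every stage with small $\delta$ has $O(1)$ steps. We treat the three kinds of index in turn.

For $j\in\mathcal N\setminus\mathcal L$, (4.4) shows that $\gamma_j-\nu\to\|y_j\|^2-k<0$, while $t_j\to0$. From some stage on, such an index is never increased, and it has weight zero at the end of that stage. It is never eligible again.

For $j\in\mathcal L$, we have $\zeta_j\ge b_j^T(BWB^T)^{-1}b_j=\Omega(1/\delta)$, so $t_j=\Omega(1)$. By Lemma 3.2, a non-drop step at $j$ gains $\Omega(\delta)$. The whole stage gains at most $6\delta n$, so there are $O(1)$ such steps. The drop steps on $\mathcal L$ outnumber them by at most $m$. Each step on $\mathcal L$ alters only $P$, and hence changes $M$ by $O(\delta)$.

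These steps divide the stage into $O(1)$ runs of steps on $\mathcal A$. Suppose a run starts at $w^0$ with $\|M^0-M^*\|=O(\delta)$. During the run $S$ and $BWB^T$ are constant, and $e^Tw=(S+\mathrm{Tr}\,M_{yy})/k$. By (4.5) and Lemma 4.3, each of its iterates satisfies

$$\begin{aligned}0\le F(w)-F(w^0)&\le\Phi(M^0)-\Phi(M)+O(\delta)\|M-M^0\|\\&\le O(\delta^2)-\Phi(M)+O(\delta)\sqrt{\Phi(M)}.\end{aligned}$$

Hence $\Phi(M)=O(\delta^2)$ throughout the run, and the run gains $O(\delta^2)$ in all. By (3.3) it has $O(1)$ non-drop steps, and so $O(1)$ steps. It ends with $\|M-M^*\|=O(\delta)$.

Lemma 4.4, applied to the preceding stage, provides the hypothesis for the first run. Induction over the bounded number of runs completes the proof. □

## 5 Rank deficiency and the two-sided conditions

Algorithm 1 may keep small weights on points well inside the cylinder, since they fix its axes. To obtain an $\epsilon$-approximately optimal triple we must remove these weights, possibly losing rank.

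The two-sided conditions are inherently sensitive to the data. Take $k=1$, $x_1=(t;1)$ and $x_2=(1;0)$, with $0<|t|\le1/4$. Both weights must be positive, and (2.1) gives $-1<Et<0$. For $\epsilon\le1/2$ the conditions require $3E^2\ge(1+Et)^2$, and so $|E|\ge1/2$. Thus $E$ must jump as $t$ changes sign.

Let $w$ be regular and let $J$ be a subset of its support. Let $w'$ agree with $w$ on $J$ and vanish elsewhere. With $\dagger$ denoting the pseudoinverse, put

$$G:=ZW'Z^T,\qquad R:=\sum_{i\notin J}w_iv_iz_i^T,\qquad\alpha:=e^T(w-w')\max\Big\{1,\max_{i,j}|z_i^TG^\dagger z_j|\Big\}.$$

The *truncation of $w$ to $J$* consists of $u':=w'/e^Tw'$, $K(u')$ and $E':=E+RG^\dagger$. It can be computed and tested in $O(mn^2)$ operations.

**Lemma 5.1** *Let $k\alpha\le\beta\le1/100$. Suppose that $\omega_j(w)\le(1+\beta)k$ for all $j$, and $\omega_j(w)\ge(1-\beta)k$ for $j\in J$. Then the truncation is $10\beta$-approximately optimal.*

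**Proof:** By (2.1), $R=-\sum_{j\in J}w_jv_jz_j^T$. Hence $RG^\dagger G=R$, and $E'$ satisfies (2.1) for $w'$.

Change the $y$-coordinates so that $K(w)=I$. Then $\|v_j\|^2=\omega_j\le2k$, and $\Delta_j:=RG^\dagger z_j$ has norm at most $\sqrt{2k}\,\alpha$. From $k-2\beta\le\sum_{j\in J}w_j\omega_j\le k$ we get

$$1-3\beta\le e^Tw'\le1/(1-\beta).$$

By (2.2),

$$K(w')=I-\sum_{i\notin J}w_iv_iv_i^T-\sum_{j\in J}w_j\Delta_j\Delta_j^T,$$

so $(1-3\beta)I\preceq K(w')\preceq I$. The new residual $v_j+\Delta_j$ has norm at most $(1+2\beta)\sqrt k$, and at least $(1-2\beta)\sqrt k$ if $j\in J$. The new value of $\omega_j/k$ is therefore at most

$$\frac{(1+2\beta)^2}{(1-\beta)(1-3\beta)}\le1+10\beta,$$

and on $J$ it is at least $(1-2\beta)^2(1-3\beta)\ge1-10\beta$. □

**Corollary 5.1** *After each stage of Algorithm 1, test the truncation to $J:=\{j:w_j>0,\ \zeta_j\le\delta^{-1/2}\}$, and stop only when it is $\epsilon$-approximately optimal. Under Assumption 4.1, this happens within $Q_1'+Q_2'\ln(1/\epsilon)$ iterations, for data-dependent constants $Q_1',Q_2'$.*

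**Proof:** For small $\delta$, the proof of Theorem 4.2 shows that $J=\{j\in\mathcal A:w_j>0\}$. By Lemma 4.3, $e^T(w-w')=O(\delta)$ and $G\to ZU^*Z^T$. The range of $G$ lies in that of the limit, so $G^\dagger$ is bounded and $\alpha=O(\delta)$. By (3.2), Lemma 5.1 applies with $\beta=O(\delta)$. □

For arbitrary data we must make $\delta$ much smaller than $\epsilon$. We do this cheaply by freezing $\eta$ and absorbing the remaining violations into the costs. This device is akin to cost scaling for network flows [7]. The search for a gap among the weights recalls the layers of Vavasis and Ye [17].

Define

$$\kappa:=\frac{\max_j\|z_j\|^2}{\min_{\mathcal I}\lambda_{\min}(Z_{\mathcal I}^TZ_{\mathcal I})}\ge1,$$

where $Z_{\mathcal I}$ ranges over the nonempty sets of linearly independent columns of $Z$. Set $\kappa:=1$ if $r=0$. For integer data, $\ln\kappa$ is polynomially bounded in the input length.

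> **Algorithm 2**
>
> **Input:** $X$, $k$, $\epsilon\in(0,1)$ and $\Gamma\ge2$.
>
> **Step 0.** Set $\beta:=\epsilon/100$ and $T:=\lceil(r+1)\log_2\Gamma\rceil$. Run Algorithm 1 to the end of the first stage with $\eta=\delta n/2\le\beta k/(T+6)$. Keep $w$, $\delta$, $c$ and $\eta$.
>
> **Step 1.** Repeat $T$ times: replace each $c_j$ by the point of $[c_j-\eta,c_j+\eta]$ nearest to $\gamma_j$, then halve $\delta$ and run $\mathrm{Stage}(\delta,c,\eta)$.
>
> **Step 2.** Let $J_l:=\{j:w_j\ge\Gamma^{-l}\}$. Find $l\in\{1,\dots,r+1\}$ such that $\{z_j:j\in J_{l-1}\}$ and $\{z_j:j\in J_l\}$ have the same span. Return the truncation to $J_l$.

The index $l$ exists because a chain of subspaces of $\mathbf R^r$ can increase strictly at most $r$ times. It can be found by elimination in $O(mn^2)$ operations.

**Theorem 5.1** *Algorithm 2 takes $O(n^3\epsilon^{-1}\ln^2\Gamma)$ iterations, and its output is $\epsilon$-approximately optimal if $\Gamma\ge100mk\kappa/\epsilon$. Consequently, on every instance, such a triple can be found without knowing $\kappa$ in*

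$$O\big(n^3\epsilon^{-1}\ln^2(2m\kappa/\epsilon)\big)$$

*iterations of $O(mn)$ operations each. The constants are absolute.*

**Proof:** Let $\delta_0=2\eta/n$ be the value of $\delta$ after Step 0. We have $\eta=\Theta(\epsilon k/T)$, so Step 0 takes $O(n\ln n+nT/\epsilon)$ iterations by Theorem 4.1. Throughout Step 1,

$$|c_j-k|\le\delta_0r+T\eta\le(T+2)\eta.$$

Thus $c_j>0$, $c_j+\eta\le2k$ and $\delta c_j\le2\eta$. By Lemma 3.2, each non-drop step gains at least $\delta\eta/(24k)$.

Consider the start of a stage of Step 1 with parameter $\delta$. The preceding stage had tolerances $\delta\zeta_j+\eta$. After the costs are reset, $\omega_j+2\delta\zeta_j-c_j$ is therefore at most $\delta\zeta_j$ for all $j$, and at least $-\delta\zeta_j$ if $w_j>0$. Equivalently, $\gamma\le c$, and $c_j-\gamma_j\le2\delta\zeta_j$ on the support. For every regular $\tilde w$, concavity gives

$$F(\tilde w)-F(w)\le(\gamma-c)^T(\tilde w-w)\le(c-\gamma)^Tw\le2\delta r.$$

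So the stage has at most $48rk/\eta=O(rT/\epsilon)$ non-drop steps. Drop steps are counted as in Theorem 4.1. The total is $O(n\ln n+nT^2/\epsilon)$, which gives the first claim.

At the end, $\delta\le\delta_0\Gamma^{-(r+1)}$. For $j\in J_l$, (2.3) gives $\delta\zeta_j\le\delta/w_j\le\delta_0\le2\eta$. By (3.2), all $\omega_j$ are at most $k+(T+3)\eta\le(1+\beta)k$, and those with $j\in J_l$ are at least $k-(T+6)\eta\ge(1-\beta)k$.

The discarded weight is at most $m\Gamma^{-l}$. If $G\ne0$, choose $\mathcal I\subseteq J_{l-1}$ indexing a basis of its range. Then $G\succeq\Gamma^{1-l}Z_{\mathcal I}Z_{\mathcal I}^T$, and the two matrices have the same range. Hence $|z_i^TG^\dagger z_j|\le\kappa\Gamma^{l-1}$ for all $i,j$, which is also true if $G=0$. It follows that $\alpha\le m\kappa/\Gamma\le\beta/k$, and Lemma 5.1 applies.

If $\kappa$ is unknown, start with $\Gamma=2$ and square $\Gamma$ until the output passes the test. The iteration bounds for these attempts form a geometric series. □

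## 6 A lower bound

We now show that the term $n/\epsilon$ in Theorem 4.1 is unavoidable when $\epsilon\ge1/k$, because every good design may need that many points. For $k\ge3$, let $\mathcal V:=\{e_a+e_b:1\le a<b\le k\}\subset\mathbf R^k$.

**Lemma 6.1** *Let $M=\sum_{a<b}w_{ab}(e_a+e_b)(e_a+e_b)^T\succ0$, where the weights are nonnegative, sum to $t$, and $s$ of them are positive. Then*

$$\ln\det M\le k\ln(2t/k)-k^2/(128s).$$

*If all the weights are equal, then $\ln\det M\ge k\ln(2t/k)-\ln2$.*

**Proof:** Scale so that $t=k/2$. The diagonal entries $d_a$ of $M$ then sum to $k$. Put $\Delta:=\sum_a(d_a-1-\ln d_a)=-\sum_a\ln d_a$.

Let $Q$ be symmetric, with zero diagonal and entries $w_{ab}/\sqrt{d_ad_b}$. Then $I+Q$ is a diagonal scaling of $M$, and $I-Q$ is the same scaling of a graph Laplacian. So the eigenvalues of $Q$ lie in $(-1,1]$, where $\ln(1+x)\le x-x^2/4$. Since $\mathrm{Tr}\,Q=0$,

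$$\ln\det M\le-\Delta-\|Q\|_F^2/4.$$

If $\Delta\ge k/28$ we are done, because $s\ge k$. Otherwise, the inequality $d\le7(d-1-\ln d)$ for $d\ge2$ shows that the $d_a$ exceeding $2$ sum to at most $k/4$. The pairs with $d_a,d_b\le2$ therefore carry weight at least $k/4$. By the Cauchy-Schwarz inequality, $\|Q\|_F^2\ge k^2/(32s)$, as required.

For equal weights, $\det M=2(1-1/(k-1))^{k-1}\ge1/2$. □

**Theorem 6.1** *For all $n\ge k\ge3$ there is an instance such that, for every $\epsilon>0$, each feasible $u$ with $g^*-g(u)\le k\epsilon$ has at least*

$$\frac{n}{256(\epsilon+1/k)}$$

*positive components. In particular, this holds for every $\epsilon$-primal feasible triple.*

**Proof:** Let $p:=\lfloor n/k\rfloor$. Write $z=(z^1;\dots;z^{p-1};z^0)$, with $z^h\in\mathbf R^k$ for $1\le h<p$ and $z^0\in\mathbf R^{n-pk}$. We form $p$ groups of points, each indexed by $v\in\mathcal V$, with unspecified coordinates zero:

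- in group $h<p$, take $z^h=v$;
- in group $p$, take $y=v$ and $z^1=\dots=z^{p-1}=-v$.

Add the unit vectors of the $z^0$-block, so that the points span $\mathbf R^n$.

Given $u$, let $M_h$ be the weighted sum of the matrices $vv^T$ in group $h$. Let $t_h$ be the weight of this group and $s_h$ its support size. By (2.2),

$$K(u)=\min\Big\{\sum_{h=1}^pE_hM_hE_h^T:\ \sum_{h=1}^pE_h=I\Big\}.$$

Thus $M_h\succeq K(u)\succ0$ for each $h$. The minimum is attained at $E_h=K(u)M_h^{-1}$, with $K(u)^{-1}=\sum_hM_h^{-1}$.

Put $s:=\sum_hs_h$. Minkowski's determinant inequality and Lemma 6.1 give

$$(\det K(u))^{-1/k}\ge\sum_h\frac{k}{2t_h}\exp\Big(\frac{k}{128s_h}\Big)\ge\frac{kp^2}{2}\exp\Big(\frac{kp}{128s}\Big).$$

The last step uses the arithmetic-geometric mean inequality, $\sum_ht_h\le1$ and $\sum_h1/s_h\ge p^2/s$.

The uniform design on the $p$ groups has $(\det K)^{-1/k}\le2^{1/k}kp^2/2$. Therefore

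$$\epsilon\ge\frac{g^*-g(u)}{k}\ge\frac{kp}{128s}-\frac{\ln2}{k}.$$

Since $kp\ge n/2$, the result follows. □

For $1/k\le\epsilon\le1/\ln n$, the support size in Theorem 4.1 is thus of optimal order. As $n\to\infty$, so is the iteration count, among all methods that start from $n$ points and add at most one point per iteration.

## 7 Discussion and conclusions

We have shown that an $\epsilon$-primal feasible solution of the MAEC problem can be computed within the classical iteration bound for enclosing ellipsoids, and at the same cost per iteration. No assumption on the iterates is needed, and rank deficiency never occurs during the run. Example 2.1 shows that some change to the earlier algorithm was necessary.

Three questions remain. The bound for the two-sided conditions in Theorem 5.1 has a higher power of $n$ and depends on $\ln\kappa$, and we do not know whether either is needed. Linear convergence is proved only under Assumption 4.1. Finally, for $\epsilon<1/k$ the lower bound is only of order $nk$, which leaves room for a better dependence on $\epsilon$. We have not tested the methods numerically.
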